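# Recovering Payoffs in Stackelberg Games: A Little Bounded Rationality Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stackelberg leader can learn the utility of a quantal response follower from the actions he takes. In an $m\times n$ game with rationality constant $\lambda$, Wu, Shen, Fang and Xu [1] recover it to accuracy $\eta$ with $O(m\log(mn/\delta)/(\rho\lambda^2\eta^2))$ queries. Here $\rho$ is the smallest response probability encountered, which decays exponentially in $\lambda$ in every nontrivial game. We show that the leader need not wait for rare responses. Our learner uses $O(H\log(1/\delta)/\eta^2)$ queries, plus a start-up cost independent of $\eta$, where $H$ is the inverse Fisher information of the best distribution of queries. For entrywise error, we prove that $H$ is the optimal coefficient game by game. We also prove the sharp bound $H=O(m/\rho^*)$, where $\rho^*$ is the best rate at which all follower actions can be elicited. Thus $H=O(mn^2)$ for every $\lambda$ when no follower action is strictly dominated. Given one strategy inducing each action, the start-up cost is polynomial in $m$, $n$ and $\log\lambda$.

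## 1 Introduction

A seller who posts prices, or a defender who schedules patrols, sees what the other side does but not what it values. Inverse game theory asks how much of the latter can be inferred from the former. In a Stackelberg game with a perfectly rational follower, the answer is limited. Best responses do not reveal the scale of his payoffs, and even finding an optimal commitment can take exponentially many queries [2, 3, 4].

Wu et al. [1] observed that a quantal response follower reveals more. Their algorithm plays each pure strategy until every response probability is known to small relative error, and then inverts the logit map. The cost is governed by the rarest response, so it grows exponentially as the follower becomes more rational. Their matching lower bound concerns estimating one fixed distribution. It leaves open whether *payoff recovery* must be this expensive.

**Rare Responses Are Not Needed.** Consider the follower in Table 1. Against any leader strategy, one of $j_1,j_2$ earns at most $1/2$ and has probability at most $e^{-\lambda/4}$. No choice of queries makes the bound of [1] polynomial in $\lambda$.

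| $v_{ij}$ | $j_1$ | $j_2$ | $j_3$ |
|---|---|---|---|
| $i_1$ | $1$ | $0$ | $3/4$ |
| $i_2$ | $0$ | $1$ | $3/4$ |

*Table 1: Every leader strategy makes some response exponentially rare.*

However, $j_1$ and $j_3$ are both frequent in a window of width about $1/\lambda$ around the strategy where they tie. Their log-odds are linear in the leader's strategy and change by a constant across the window. So $O(1/\eta^2)$ queries there determine the difference of the two columns within $\eta$, whatever $\lambda$ is. The same holds for $j_2$ and $j_3$. To do this in a general game, we must find the windows among exponentially many faces of an unknown subdivision of the simplex, and control the error along chains of comparisons.

**Our Results.** We improve the main sample complexity theorem of [1], their Theorem 2, in three ways.

1. *An optimal rate for each game.* We give a learner with leading cost $O(H\log(1/\delta)/\eta^2)$ in logit distance, and $O(H\log(mn/\delta)/\eta^2)$ in the stronger entrywise distance (Theorem 2). The latter is matched game by game, up to a constant factor when $\delta\le 1/(mn)$ (Theorem 3).
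2. *A sharp explicit bound.* We always have $H\le 2m/(\rho\lambda^2)$, so the leading term is never of larger order than that of [1]. We also have $H=O(m/\rho^*)$ (Theorem 1), which cannot be improved (Theorem 4). For a fixed game, $H$ stays bounded as $\lambda\to\infty$ exactly when no follower action is strictly dominated.
3. *A polylogarithmic price for rationality.* In a fixed game with a known positive lower bound on the inducibility gap, the total cost at constant confidence is $O(1/\eta^2)+\operatorname{polylog}\lambda$ (Corollary 1). The bound of [1] is $e^{\Omega(\lambda)}/\eta^2$ in each such game.

All our bounds count queries. We make no claim about running time, or about the optimality of the start-up cost.

## 2 Related Work

**Learning in Stackelberg Games.** Learning from exact best responses is studied in [2, 3, 4]. For quantal followers, Chen, Wang and Yang [5] prove regret bounds with terms exponential in $\lambda$. Zhang [6] reduces this to an additive polynomial in $\lambda$ whose degree depends on the number of follower actions. Bergerault, Kone and Ramponi [7] use Fisher information designs to learn a near-optimal commitment, after a warm-up exponential in $\lambda$. These guarantees concern the leader's utility, which can be optimized without determining all of the follower's payoffs.

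**Inverse Game Theory.** Haghtalab et al. [8] recover quantal attackers in security games, and [1] treats general games. Liao et al. [9] recover payoffs from regularized zero-sum play. These bounds all depend on the smallest response probability. Chen et al. [10] select leader actions by Fisher information and prove consistency and asymptotic normality. We know of no earlier payoff recovery bound for general Stackelberg games that avoids the smallest response probability.

**Statistical Tools.** Locally optimal design is classical [11, 12], and so is applying it after a pilot stage; see [13] for a finite-sample version. Moving an exponential constant out of the leading term is a theme of logistic bandits [14]. Our grid in Appendix A borrows the idea of an adaptive cooling schedule [15]. Our pilot stage uses the center-of-gravity method [16], as contextual search does [17]. The exponential clocks in our estimator are from Huber [18]. The lower bounds use standard change of measure and Assouad's method [19]. The new ingredients are the bound on the optimal information (Theorem 1) and the proof that frequent responses suffice both to find and to attain it (Lemmas 1 and 2).

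## 3 Problem Formulation

**Game Setup.** The leader has $m\ge2$ actions. The follower has $n\ge2$ actions and an unknown utility $V\in[0,1]^{m\times n}$ with columns $V_j$. For a matrix $\theta$ and a strategy $x$ in the simplex $\Delta_m$, put

$$y^\theta_j(x)=\frac{\exp(x^\top\theta_j)}{\sum_k\exp(x^\top\theta_k)}.$$

This function is log-concave in $x$. The follower answers a query $x$ with an independent action drawn from $y(x)=y^{\lambda V}(x)$, where $\lambda\ge1$ is known. We write $e_i$ for the pure strategies and $\rho=\min_{i,j}y_j(e_i)$.

Adding a constant to a row of $V$ changes no response. There are therefore $d=m(n-1)$ identifiable parameters, and we use the seminorm

$$\|D\|=\max_{i,j,k}(D_{ij}-D_{ik}).$$

**Learning Problem.** The learner chooses queries adaptively, stops, and returns $\tilde V$. We measure its error by the logit distance of [1] and by the entrywise version:

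$$\Phi(V,\tilde V)=\frac1{mn}\sum_i\min_z\sum_j|v_{ij}-\tilde v_{ij}-z|,\qquad \Phi_\infty(V,\tilde V)=\max_i\min_z\max_j|v_{ij}-\tilde v_{ij}-z|.$$

Both are pseudometrics, and $\Phi\le\Phi_\infty=\frac12\|V-\tilde V\|$. A learner *$(\eta,\delta)$-recovers $V$ with $T$ queries* if, with probability at least $1-\delta$, it stops within $T$ queries and has error at most $\eta$. The parameter $\epsilon$ of [1] is $\lambda\eta$.

Throughout, $\delta\le1/4$, logarithms are natural, and $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of the problem parameters, including $\lambda$ and $1/\delta$, but never hides any dependence on $\eta$.

## 4 Theoretical Results

### 4.1 Warm-up: When the Leader Knows Where to Ask

A *design* $\pi$ is a probability distribution over leader strategies. For nonnegative weights $w\in\mathbb R^n$, define

$$q(x,w;D)=\min_{z\in\mathbb R}\sum_jw_j(x^\top D_j-z)^2,\qquad Q_\pi(D)=\mathbb E_{x\sim\pi}\,q(x,y(x);D).$$

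The function $q$ is a quadratic form in $D$ that is invariant under row shifts. It is monotone and homogeneous in $w$. The Fisher information about $V$ in direction $D$ is $\lambda^2Q_\pi(D)$.

**Definition 1 (Coverage and Recovery Complexity).** Define $\rho^*$ and $H$ by

$$\rho^*=\max_\pi\min_j\mathbb E_{x\sim\pi}\,y_j(x),\qquad \frac1H=\lambda^2\max_\pi\min_{\|D\|=1}Q_\pi(D).$$

By compactness and Carathéodory's theorem, finitely supported designs attain both maxima. Clearly $\rho\le\rho^*\le1/n$. Coverage is closely tied to the inducibility gap of [1],

$$\sigma(V)=\min_j\max_x\min_{k\ne j}x^\top(V_j-V_k).$$

By the minimax theorem, $\sigma(V)\ge0$ exactly when no follower action is strictly dominated by a mixed strategy.

**Observation 1.** With $\sigma=\sigma(V)$, we have $e^{-\lambda\sigma}\le1/\rho^*\le n+n^2e^{-\lambda\sigma}$, whereas $1/\rho\ge e^{\lambda\|V\|}$.

*Proof.* Each action has probability at least $1/(1+ne^{-\lambda\sigma})$ at some strategy. The uniform design on these $n$ strategies gives the upper bound. For the action $j$ attaining the minimum in $\sigma$, every $x$ has some $k$ with $y_j(x)\le y_j(x)/y_k(x)\le e^{\lambda\sigma}$. This gives the lower bound. For the last claim, consider a row attaining $\|V\|$. ∎

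**Theorem 1.** In every game,

$$\frac1{\lambda^2\rho^*}\le H\le\min\Big\{\frac{2m}{\lambda^2\rho},\ \frac{Cm}{\rho^*}\Big\}.$$

In particular, $H=O(mn^2)$ if $\sigma(V)\ge0$, and $H\ge e^{\lambda|\sigma(V)|}/\lambda^2$ otherwise.

*Proof Sketch.* To measure $\log y_j(e_i)$, start from a strategy where $j$ is frequent and extrapolate along the segment to $e_i$. All the functions $\log y_k$ have the same curvature, so it can be read from whichever actions are frequent at each point. A grid with steps $h_k$ amplifies errors by $\sum_k1/h_k$. A grid adapted to the game makes this sum $O(\lambda)$, which cancels the factor $\lambda^2$ in the information. Appendix A has the proof.

### 4.2 Unknown Games: Learning from Frequent Responses

The best design depends on $V$, so the learner has to find it. It starts from a finite *seed* $X_0\subset\Delta_m$, by default the pure strategies.

**Definition 2 (Seed Visibility).** Let $\rho_0=\min\{1/n,\ \min_j\max_{x\in X_0}y_j(x)\}$.

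For the default seed, $\rho_0\ge\rho$. It only asks that each action be visible at *some* seed strategy, while $\rho$ asks that it be visible at all of them.

**Theorem 2 (Main).** Given only $m,n,\lambda,\eta,\delta$ and $X_0$, Algorithm 1 $(\eta,\delta)$-recovers every $V$, for every $\eta>0$, with

$$O\Big(\frac{H\log(1/\delta)}{\eta^2}\Big)+B\ \text{ queries in }\Phi,\qquad O\Big(\frac{H\log(mn/\delta)}{\eta^2}\Big)+B\ \text{ queries in }\Phi_\infty,$$

where $B=\tilde O\big((|X_0|+m^4n^6)/\rho_0\big)$.

**Corollary 1.** The following numbers of queries suffice for recovery in logit distance.

(a) If every follower action is a best response to some pure strategy,
$$O\big(mn^2\log(1/\delta)/\eta^2\big)+\tilde O(m^4n^7).$$

(b) If $\sigma(V)\ge\sigma$ for a known $\sigma>0$, and $k=\lceil2\sigma^{-2}\log n\rceil$,
$$O\big(mn(1+ne^{-\lambda\sigma})\log(1/\delta)/\eta^2\big)+\tilde O(nm^k+m^4n^7).$$

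*Proof.* In (a), the default seed has $\rho_0=1/n$. In (b), let $X_0$ consist of all averages of $k$ pure strategies, following Althöfer [20]. Sample $k$ pure strategies from a strategy at which $j$ leads by $\sigma$. By Hoeffding's inequality, some other action beats $j$ at their average with probability at most $(n-1)e^{-k\sigma^2/2}<1$. Hence again $\rho_0=1/n$. Now apply Theorems 1 and 2 and Observation 1. ∎

Two lemmas underlie Theorem 2. The first addresses the risk that a fitted model overlooks a small region where some action suddenly becomes frequent. Log-concavity rules this out once every action has been located.

**Lemma 1 (Agreement Propagates).** Let $p=y^\theta$, $p'=y^{\theta+D}$ and $0<\tau\le1/(20n)$. Suppose that

(a) $|x^\top(D_j-D_k)|\le\frac12$ whenever $p_j(x),p_k(x)\ge\tau$;

(b) each action $j$ has a strategy $x^j$ with $p_j(x^j)\ge\tau$ and $p'_j(x^j)\ge3\tau$.

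Then, for all $x$ and $j$,

$$p'_j(x)\ge3\tau\ \Rightarrow\ p_j(x)\ge\tau,\qquad\qquad p_j(x)\ge\tau\ \Rightarrow\ \tfrac12\le\frac{p'_j(x)}{p_j(x)}\le2.$$

The second lemma says that discarding rare responses loses only a constant factor of information. Call $\beta\in(0,1/n]$ *attainable* if every action has probability at least $\beta$ at some strategy. For example, $\rho^*$ is attainable. Define $\kappa=\kappa(\beta)\in(0,1)$ and $L$ by

$$\kappa L^2=\frac{\beta}{500nd},\qquad L=\log\frac{4n}\kappa.\tag{1}$$

The product $\kappa L^2$ increases with $\kappa$ on $(0,1)$, so the solution is unique. It satisfies $\kappa\le\beta/(500nd)$, $L\ge3$ and $1/\kappa=\tilde O(nd/\beta)$. Let $[w]_\kappa$ be $w$ with all entries below $\kappa$ set to zero, and put $Q^\kappa_\pi(D)=\mathbb E_{x\sim\pi}\,q(x,[y(x)]_\kappa;D)$.

**Lemma 2 (Frequent Responses Suffice).** If $\beta$ is attainable, some finitely supported design $\pi$ satisfies $Q^\kappa_\pi(D)\ge\|D\|^2/(3\lambda^2H)$ for all $D$.

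The threshold $\kappa$ depends only on $\beta,m,n$, although the information being preserved can be of order $1/\lambda^2$. The lemmas are proved in Appendix B, and Theorem 2 in Appendix C.

We next show that $H$ is the right coefficient in each game, even for a learner tailored to that game, as long as it remains correct on the others.

**Theorem 3.** Suppose that in every game a learner returns an answer with $\Phi_\infty$-error above $\eta$ with probability at most $\delta$. Let $\|V\|\le1-5\eta$, and suppose the learner $(\eta,\delta)$-recovers $V$ in $\Phi_\infty$ with $T$ queries. Then

$$T\ge\frac{cH\log(1/\delta)}{\eta^2},$$

provided that either $\lambda\eta\le1$ or $H/\eta^2\ge8000\,dL^2/\rho^*$. Here $L$ is given by (1) with $\beta=\rho^*$.

The first condition covers the range of accuracies treated in [1]. When the second fails, $H/\eta^2=\tilde O(mn/\rho^*)$. Since $\rho^*\ge\rho_0/n$, the leading term of Theorem 2 is then absorbed in the bound on $B$.

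The explicit bounds are also tight, already for the weaker distance $\Phi$.

**Theorem 4.** Let $\eta\le1/400$. Suppose a learner $(\eta,1/4)$-recovers in $\Phi$, with $T$ queries, every game in a class $\mathcal G$.

(a) If $r\in[e^{-\lambda/2}/n,\,1/n]$ and $\mathcal G$ consists of the games with $\rho^*\ge r$ and $\rho_0\ge r$ for the default seed, then $T\ge cm/(r\eta^2)$.

(b) If $m\ge n$, $\lambda\ge4\log n$ and $\mathcal G$ is the class in Corollary 1(a), then $T\ge cmn^2/\eta^2$.

These two theorems are proved in Appendices D and E.

### 4.3 The Learning Framework

The algorithm first locates each action, then learns all frequent response probabilities within a factor of two, and finally samples from a nearly optimal design. It works in the space $\mathcal M\cong\mathbb R^d$ of matrices with last column zero. The true parameter is $\theta^\circ_j=\lambda(V_j-V_n)$.

Set $\ell=\lceil4\log(8mnd^2|X_0|/\delta)\rceil$. Set $\Lambda=\log(8/\delta)$ for recovery in $\Phi$, and $\Lambda=\log(8mn/\delta)$ for $\Phi_\infty$. Let $\psi$ be the digamma function.

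**Algorithm 1.**

1. **Locate.** Query all of $X_0$ in repeated sweeps, until each action $j$ has appeared $\ell$ times at a single strategy $x^j$. If this takes $t$ sweeps, set
$$\beta=\min\Big\{\frac1n,\frac{\ell}{4t}\Big\},\quad\tau=\frac{\kappa(\beta)}3,\quad\alpha=\frac\tau{(200d)^2},\quad M=\Big\lceil3d\log\frac{4\lambda}\alpha\Big\rceil.$$
Let $N_0$ be the least positive integer with $(N_0+1)^ne^{-N_0\alpha}\le\delta/(4(M+n))$.

2. **Calibrate.** Start with $\mathcal C=[-2\lambda,2\lambda]^d\subset\mathcal M$. A *test at $x$* draws $N_0$ responses, forms their empirical distribution $\bar y$, and intersects $\mathcal C$ with the convex set $\{\theta:\mathrm{KL}(\bar y\,\|\,y^\theta(x))\le2\alpha\}$. Test at $x^1,\dots,x^n$, and then repeat:
   - Let $\hat\theta$ be the centroid of $\mathcal C$, and $\hat y=y^{\hat\theta}$.
   - Look for $\theta\in\mathcal C$ and $x,j,k$ such that $\hat y_j(x),\hat y_k(x)\ge\tau$ and $|x^\top(D_j-D_k)|>\frac12$, where $D=\theta-\hat\theta$.
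   - If they exist, test at $x$. Otherwise set $w(\cdot)=[\hat y(\cdot)]_\tau$ and leave the loop.

3. **Design.** Choose strategies $z^a$ and probabilities $\pi_a$ for which
$$\iota=\min_{\|D\|=1}\sum_a\pi_a\,q(z^a,w(z^a);D)$$
is at least half its supremum over finitely supported designs. By Carathéodory's theorem, $d(d+1)/2+1\le d^2$ strategies suffice. With $R=12\Lambda/(\lambda\eta)^2$, set the quota $N_{aj}=\lceil R\pi_aw_j(z^a)/\iota\rceil+\ell$ if $w_j(z^a)>0$, and $N_{aj}=0$ otherwise.

4. **Estimate.** For each $a$, start a clock at zero and query $z^a$ until all quotas are met. Advance the clock by an independent $\mathrm{Exp}(1)$ variable at each query. For $N_{aj}>0$, let $S_{aj}$ be the time of the $N_{aj}$-th appearance of $j$, and put $g_{aj}=\psi(N_{aj})-\log S_{aj}$. Return $\tilde V=\tilde\theta/\lambda$, where
$$\tilde\theta=\arg\min_{\theta\in\mathcal M}\sum_a\min_{u\in\mathbb R}\sum_{j:N_{aj}>0}N_{aj}\big(g_{aj}-(z^a)^\top\theta_j-u\big)^2.$$

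The algorithm stops with an arbitrary answer if the loop makes $M$ tests, if $\mathcal C$ has zero volume, or if $\iota=0$.

## 5 Conclusion

The leading cost of payoff recovery depends on how often each action *can* be elicited. Exponential growth in the rationality constant is forced on this term only by strictly dominated actions. The start-up cost remains a large polynomial divided by $\rho_0$, and $\rho_0$ can be exponentially small if the seed misses an action. For small $\lambda$ and moderate accuracy, the simple algorithm of [1] can therefore still be cheaper. Reducing this cost, and attaining the rate $H$ in polynomial time, are open problems.

## Appendix A. Proof of Theorem 1

In all appendices, given a matrix $D$, we write

$$\mu(x)=\sum_ky_k(x)\,x^\top D_k,\qquad f_j(x)=x^\top D_j-\mu(x),\qquad q(x)=\sum_jy_j(x)f_j(x)^2.$$

Thus $q(x)=q(x,y(x);D)$.

**The two elementary bounds.** Every design has an action $j$ with $\mathbb E_\pi y_j\le\rho^*$. The indicator $D$ of column $j$ has $\|D\|=1$ and $Q_\pi(D)\le\rho^*$. Hence $H\ge1/(\lambda^2\rho^*)$.

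If $\|D\|=1$, some row $i$ has two entries differing by $1$, so $q(e_i)\ge\rho/2$. The uniform design on pure strategies then gives $H\le2m/(\lambda^2\rho)$.

The remaining bound follows from a statement about one segment.

**Lemma A.1.** For each strategy $x$ and row $i$, there is a finitely supported design $\pi_{x,i}$ such that, for all $D$ and $j$,

$$y_j(x)f_j(e_i)^2\le C\lambda^2Q_{\pi_{x,i}}(D).$$

*Proof.* Let $x_t=(1-t)x+te_i$. Put $b_j=\lambda(e_i-x)^\top V_j\in[-\lambda,\lambda]$ and $\bar b(t)=\sum_jy_j(x_t)b_j$. Differentiation gives

$$\frac{d}{dt}\log y_j(x_t)=b_j-\bar b(t),\qquad\bar b'(t)=\operatorname{Var}_{j\sim y(x_t)}(b_j)\in[0,\lambda^2].$$

Define $\operatorname{len}[s,t]=\frac12\int_s^t\sqrt{\bar b'}$. By Cauchy–Schwarz,

$$\mathrm{TV}(y(x_s),y(x_t))\le\operatorname{len}[s,t],\qquad\operatorname{len}[s,t]^2\le\tfrac14(t-s)(\bar b(t)-\bar b(s)).\tag{2}$$

*The grid.* Set $t_0=0$ and $t_1=h=1/(2\lambda)$, so that $\operatorname{len}[0,h]\le1/4$. If $\operatorname{len}[h,1]\le1/4$, keep $[h,1]$ as one interval. Otherwise divide it into $\lceil4\operatorname{len}[h,1]\rceil$ intervals with equal values of $\operatorname{len}$. This common value lies in $[1/8,1/4]$.

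Call the grid $t_0<\dots<t_K=1$, and let $h_k=t_k-t_{k-1}$. In the first case, $1/h_2\le2$. In the second, (2) gives $1/h_k\le16(\bar b(t_k)-\bar b(t_{k-1}))$ for $k\ge2$. In both cases $\sum_k1/h_k\le34\lambda$. For $1\le k<K$, put $u_k=1/h_k+1/h_{k+1}$. Then $U=\sum_ku_k\le68\lambda$.

*Second differences.* For a function $F$ on strategies, let

$$\partial_kF=\frac{F(x_{t_{k+1}})-F(x_{t_k})}{h_{k+1}}-\frac{F(x_{t_k})-F(x_{t_{k-1}})}{h_k}.$$

Since $x_t^\top D_l$ is affine in $t$, we have $\partial_kf_l=-\partial_k\mu$ for every action $l$. Hence

$$(\partial_k\mu)^2\le3u_k^2\sum_{s=k-1}^{k+1}f_l(x_{t_s})^2.$$

Multiply by $o_l=\min_{|s-k|\le1}y_l(x_{t_s})$ and sum over $l$. Neighboring response distributions are within total variation $1/4$, so $\sum_lo_l\ge1/2$. Therefore

$$(\partial_k\mu)^2\le6u_k^2\sum_{s=k-1}^{k+1}q(x_{t_s}).$$

Let the design $\pi'$ choose $k$ with probability $u_k/U$, and then one of $x_{t_{k-1}},x_{t_k},x_{t_{k+1}}$ uniformly. It does not depend on $D$ or $j$. By Cauchy–Schwarz,

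$$\Big(\sum_k|\partial_k\mu|\Big)^2\le U\sum_k\frac{(\partial_k\mu)^2}{u_k}\le18U^2Q_{\pi'}(D).$$

*Extrapolation.* Summation by parts gives

$$f_j(e_i)=f_j(x)+\frac{f_j(x_h)-f_j(x)}h-\sum_{k=1}^{K-1}(1-t_k)\,\partial_k\mu.$$

Thus $f_j(e_i)^2\le C\lambda^2\big(f_j(x)^2+f_j(x_h)^2+Q_{\pi'}(D)\big)$. Multiply by $y_j(x)$. Since $|b_j-\bar b|\le2\lambda$, we have $y_j(x)\le\min\{1,e\,y_j(x_h)\}$, and so

$$y_j(x)f_j(e_i)^2\le C\lambda^2\big(q(x)+e\,q(x_h)+Q_{\pi'}(D)\big).$$

Take $\pi_{x,i}$ to be the equal mixture of $\pi'$ and the point masses at $x$ and $x_h$. ∎

Now average $\pi_{x,i}$ over $x$ drawn from a finitely supported design attaining $\rho^*$, and call the result $\pi_i$. Then $\rho^*f_j(e_i)^2\le C\lambda^2Q_{\pi_i}(D)$ for all $j$. Since $\|D\|\le2\max_{i,j}|f_j(e_i)|$, the design $\pi=\frac1m\sum_i\pi_i$ satisfies

$$\lambda^2Q_\pi(D)\ge\frac{\rho^*\|D\|^2}{4Cm}.$$

This proves Theorem 1. ∎

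## Appendix B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Fix $x$, omit it from the notation, and let $J=\{k:p_k\ge\tau\}$. Then $p(J)\ge19/20$. For $j,k\in J$, assumption (a) says that $p'_k/p'_j$ is within a factor $e^{1/2}$ of $p_k/p_j$. Summing over $k\in J$ gives

$$e^{-1/2}\frac{p'(J)}{p(J)}\le\frac{p'_j}{p_j}\le e^{1/2}\frac{p'(J)}{p(J)}\qquad(j\in J).\tag{3}$$

The right side is less than $2$. So at every strategy, $p_j\ge\tau$ implies $p'_j\le2p_j$.

Suppose that $p'_j(x)\ge3\tau$ but $p_j(x)<\tau$. By (b) and log-concavity, $p'_j\ge3\tau$ on the whole segment from $x^j$ to $x$. By continuity, $p_j=\tau$ at some point of this segment. At that point $p'_j\le2\tau$, a contradiction. This proves the first implication.

It follows that $p'(J)\ge1-3n\tau\ge17/20$. The left side of (3) therefore exceeds $1/2$. ∎

Fix an attainable $\beta$, take $\kappa$ and $L$ from (1), and define

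$$A(D)=\max\big\{|x^\top(D_j-D_k)|:\ x\in\Delta_m,\ j,k\in[n],\ y_j(x),y_k(x)\ge\beta/20\big\}.$$

**Lemma B.1.** There is a finitely supported design $\nu$ such that, for all $D$, $x$ and $j$,

$$|f_j(x)|\le2A(D)\log\frac{4n}{y_j(x)},\tag{4}$$

$$A(D)^2\le\frac{40d}\beta\,Q^\kappa_\nu(D).\tag{5}$$

Moreover, if $\gamma\ge0$ and $2\gamma LA(D)\le1$, then

$$\sum_{j:\,y_j(x)<\kappa}y_j(x)f_j(x)^2e^{\gamma|f_j(x)|}\le Q^\kappa_\nu(D).\tag{6}$$

*Proof.* For (4), first suppose $A(D)\le1/2$. Choose strategies $x^j$ with $y_j(x^j)\ge\beta$, and let $p^s=y^{\lambda V+sD}$. Consider the set of $s\in[-1,1]$ such that $p^s_j(x^j)\ge3\beta/20$ for all $j$. It is closed and contains $0$. For $s$ in this set, Lemma 1 applies to $y$ and $p^s$ with threshold $\beta/20$, and gives $p^s_j(x^j)\ge\beta/2$. So the set is also open, and it equals $[-1,1]$.

Let $k$ be a best response at $x$. Since $y_k(x)\ge1/n$, Lemma 1 gives $p_k^{\pm1}(x)\ge y_k(x)/2$. Consequently,

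$$e^{\pm x^\top(D_j-D_k)}=\frac{p_j^{\pm1}(x)/y_j(x)}{p_k^{\pm1}(x)/y_k(x)}\le\frac2{y_j(x)}.$$

By scaling, $|x^\top(D_j-D_k)|\le2A(D)\log(2/y_j(x))$ for every $D$. Average this over $j\sim y(x)$. Entropy is at most $\log n$, so $|\mu(x)-x^\top D_k|\le2A(D)\log(2n)$. The triangle inequality gives (4).

For (5), we use the Kiefer–Wolfowitz theorem [12]: every nonempty compact family of linear functionals $\phi$ on $\mathbb R^d$ carries a finitely supported distribution with $\max_\phi\phi(D)^2\le d\,\mathbb E\,\phi(D)^2$ for all $D$. Apply it to the functionals $\phi(D)=x^\top(D_j-D_k)$ defining $A$, and let $\nu$ be the resulting distribution of $x$. Each such triple satisfies $q(x,[y(x)]_\kappa;D)\ge(\beta/40)\phi(D)^2$, because $\kappa\le\beta/20$. This gives (5).

For (6), let $y_j(x)<\kappa$ and put $u=\log(4n/y_j(x))>L$. By (4), the corresponding summand is at most

$$16nA(D)^2\,u^2e^{-u(1-1/L)}.$$

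Since $L\ge3$, this decreases for $u\ge L$. It is therefore at most $4e\kappa L^2A(D)^2$. By (1), the whole sum is at most $4e\beta A(D)^2/(500d)\le\beta A(D)^2/(40d)$. Apply (5). ∎

*Proof of Lemma 2.* Fix $x$ and let $J=\{j:y_j\ge\kappa\}$, so that $y(J)\ge1/2$. Since $\sum_jy_jf_j=0$, Cauchy–Schwarz gives

$$q(x,[y]_\kappa;D)=\sum_{j\in J}y_jf_j^2-\frac{\big(\sum_{j\notin J}y_jf_j\big)^2}{y(J)}\ge q(x)-2\sum_{j\notin J}y_jf_j^2.$$

Use (6) with $\gamma=0$, and average over a finitely supported design $\pi^*$ attaining $H$. This yields

$$\frac{\|D\|^2}{\lambda^2H}\le Q_{\pi^*}(D)\le Q^\kappa_{\pi^*}(D)+2Q^\kappa_\nu(D).$$

Take $\pi=(\pi^*+2\nu)/3$. ∎

## Appendix C. Proof of Theorem 2

We analyze the steps in order, each conditionally on the success of the earlier ones.

**Lemma C.1 (Locating).** With probability at least $1-\delta/4$, Step 1 uses at most $3|X_0|\ell/\rho_0$ queries, and $y_j(x^j)\ge\beta\ge\rho_0/12$ for all $j$.

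*Proof.* Imagine that the sweeps continue forever. Let $t_{xj}$ be the sweep in which $j$ appears at $x$ for the $\ell$-th time. The binomial Chernoff bounds give

$$\frac{\ell}{4y_j(x)}\le t_{xj}\le\frac{3\ell}{y_j(x)}$$

except with probability $(e/4)^\ell+e^{-\ell/4}\le2e^{-\ell/4}$. By the choice of $\ell$, this holds for all $n|X_0|$ pairs with probability at least $1-\delta/4$. Then $t=\max_j\min_xt_{xj}\le3\ell/\rho_0$, and $t\ge t_{x^jj}\ge\ell/(4y_j(x^j))$. The claims follow. ∎

**Lemma C.2 (Calibrating).** With probability at least $1-\delta/4$, Step 2 leaves its loop normally after $\tilde O(n^2d^4/\beta)$ queries, and

$$\tfrac12[y(x)]_\kappa\le w(x)\le2y(x)\quad\text{coordinatewise, for every }x.\tag{7}$$

*Proof.* The method of types [21, Theorem 11.2.1] gives

$$\Pr[\mathrm{KL}(\bar y\,\|\,y(x))>\alpha]\le(N_0+1)^ne^{-N_0\alpha}.$$

There are at most $M+n$ tests, each on fresh samples. So with probability at least $1-\delta/4$, all of them have $\mathrm{KL}(\bar y\,\|\,y(x))\le\alpha$. Assume this event.

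Changing each entry of $\theta^\circ$ by at most $\alpha/2$ changes each log-probability by at most $\alpha$. Hence a cube of volume $\alpha^d$ around $\theta^\circ$ passes every test.

Suppose two parameters pass a test at $x$, with response distributions $p,p'$ there. The inequality $\sum_j(\sqrt{\bar y_j}-\sqrt{p_j})^2\le\mathrm{KL}(\bar y\|p)$, applied to both, gives $|\sqrt{p_j}-\sqrt{p'_j}|\le3\sqrt\alpha$. By the choice of $\alpha$,

$$p_j\ge\tau\quad\Rightarrow\quad|\log(p'_j/p_j)|\le0.06/d.\tag{8}$$

We claim that every test in the loop multiplies the volume of $\mathcal C$ by at most $1-1/e$.

*Case 1: $\hat\theta$ fails the test.* The surviving set is convex and misses the centroid, so it lies on one side of a hyperplane through the centroid. By Grünbaum's theorem [16], each side of such a hyperplane contains at most a $1-1/e$ fraction of a convex body.

*Case 2: $\hat\theta$ passes the test.* Let $\phi(\theta)=x^\top(\theta_j-\theta_k)=\log(y^\theta_j(x)/y^\theta_k(x))$ for the triple that prompted the test. Before the test, the range of $\phi$ on $\mathcal C$ has length greater than $1/2$. By (8), its range afterwards has length at most $0.24/d$.

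Under the uniform distribution on a convex body in $\mathbb R^d$, the density of a linear functional is at most $d$ divided by the length of its range. This holds because the body contains the two cones joining any level section to a maximizer and a minimizer of the functional. The surviving fraction is thus at most $2d\cdot0.24/d<1-1/e$, proving the claim.

Since $(4\lambda)^d(1-1/e)^M<\alpha^d$, the loop ends after fewer than $M$ tests. The cost is at most $(M+n)N_0=\tilde O(dn/\alpha)=\tilde O(n^2d^4/\beta)$.

At the end, apply Lemma 1 with $p=\hat y$ and $p'=y$. Assumption (a) follows from the stopping rule, because $\theta^\circ\in\mathcal C$. For (b), we have $y_j(x^j)\ge\beta\ge3\tau$. Both $\theta^\circ$ and $\hat\theta$ pass the test at $x^j$, so (8) gives $\hat y_j(x^j)\ge\beta/2\ge\tau$. As $\kappa=3\tau$, the conclusion of Lemma 1 gives (7). ∎

**The cost of Step 4.** By Lemma C.1, $\beta$ is attainable. Lemma 2 and (7) then give $\iota\ge1/(12\lambda^2H)$.

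Let $T_a=\lceil2\max_jN_{aj}/y_j(z^a)\rceil$. By the Chernoff bound, a given quota is unmet after $T_a$ queries with probability at most $e^{-\ell/4}$. So all quotas are met in time, except with probability $d^2ne^{-\ell/4}\le\delta/4$. Whenever $N_{aj}>0$, we have $y_j(z^a)\ge w_j(z^a)/2\ge\tau/2$. Hence

$$\sum_aT_a\le\frac{4R}\iota+d^2\Big(\frac{4(\ell+1)}\tau+1\Big)\le\frac{576H\Lambda}{\eta^2}+\tilde O\Big(\frac{nd^3}\beta\Big).$$

Together with Lemmas C.1 and C.2, this is the claimed query bound.

**The noise in Step 4.** At $z^a$, the clock and the responses form a marked Poisson process. The appearances of the different actions are independent Poisson processes with rates $y_j(z^a)$. So the variables $y_j(z^a)S_{aj}$ are independent, with laws $\mathrm{Gamma}(N_{aj},1)$.

Put $\xi_{aj}=g_{aj}-\log y_j(z^a)$, and abbreviate $N=N_{aj}$. For $|t|\le N/2$,

$$\log\mathbb E\,e^{t\xi_{aj}}=t\psi(N)+\log\Gamma(N-t)-\log\Gamma(N)\le\frac{3t^2}N.\tag{9}$$

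The inequality uses Taylor's theorem and $\psi'(u)\le1/u+1/u^2\le6/N$ for $u\ge N/2$.

**The error of the estimate.** On arrays indexed by the pairs with $N_{aj}>0$, use the inner product $\langle F,G\rangle=\sum N_{aj}F_{aj}G_{aj}$. For $D\in\mathcal M$, let $\bar D_{aj}$ be $(z^a)^\top D_j$ minus its $N_{aj}$-weighted mean over $j$. The quotas ensure that

$$\langle\bar D,\bar D\rangle=\sum_aq(z^a,N_{a\cdot};D)\ge R\|D\|^2.$$

This form is positive definite on $\mathcal M$, so $\tilde\theta$ is unique. Also, $\log y_j(z^a)$ differs from $(z^a)^\top\theta^\circ_j$ by a constant depending only on $a$. The normal equations for $Z=\tilde\theta-\theta^\circ$ are therefore

$$\langle\bar Z,\bar W\rangle=\langle\xi,\bar W\rangle\qquad\text{for all }W\in\mathcal M.$$

Fix an entry $(i,k)$. Choose $W\in\mathcal M$ with $\langle\bar D,\bar W\rangle=D_{ik}$ for all $D\in\mathcal M$. Then

$$\langle\bar W,\bar W\rangle=W_{ik}\le\|W\|\le\sqrt{\langle\bar W,\bar W\rangle/R}.$$

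Hence $\langle\bar W,\bar W\rangle\le1/R$. Every nonzero quota is at least $\ell$, so $|\bar W_{aj}|\le(R\ell)^{-1/2}$.

We have $Z_{ik}=\sum N_{aj}\bar W_{aj}\xi_{aj}$. Take $s=R\lambda\eta/6$. Since $\ell\ge4\Lambda$, we have $s|\bar W_{aj}|\le\frac16\sqrt{12\Lambda/\ell}<\frac12$. So (9) applies to each term, with either sign, and

$$\mathbb E\,e^{s|Z_{ik}|}\le2e^{3s^2/R}=2e^\Lambda.$$

As $s\lambda\eta=2\Lambda$, Markov's inequality gives $\Pr[|Z_{ik}|>\lambda\eta]\le2e^{-\Lambda}$.

For $\Phi_\infty$, a union bound over the entries gives failure probability at most $\delta/4$. For $\Phi$, Jensen's inequality shows that $\frac1{mn}\sum_{i,k}|Z_{ik}|$ obeys the same exponential moment bound. It therefore exceeds $\lambda\eta$ with probability at most $2e^{-\Lambda}=\delta/4$. Since $\theta^\circ/\lambda$ is a row shift of $V$, these are the required error bounds.

The four failure probabilities sum to at most $\delta$. ∎

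## Appendix D. Proof of Theorem 3

Truncate or pad the interaction to exactly $T$ queries. Let $\pi$ be the average distribution of these queries in the game $V$. Take $\nu$ from Lemma B.1 with $\beta=\rho^*$. The definition of $H$, applied to $(\pi+\nu)/2$, gives a matrix $D$ with $\|D\|=1$ and

$$Q_\pi(D)+Q_\nu(D)\le\frac2{\lambda^2H}.\tag{10}$$

After row shifts, $D$ has entries in $[0,1]$ and $V$ has entries in $[0,1-5\eta]$. So $V'=V+5\eta D$ is a valid utility, and $\Phi_\infty(V,V')>2\eta$. Let $y'$ be its response function, and put $\gamma=5\lambda\eta$. At each strategy,

$$\mathrm{KL}(y\|y')=\log\sum_jy_je^{\gamma f_j}\le\sum_jy_j(e^{\gamma f_j}-1-\gamma f_j)\le\frac{\gamma^2}2\sum_jy_jf_j^2e^{\gamma|f_j|}.$$

If $\lambda\eta\le1$, then $\gamma|f_j|\le5$ for every $j$.

If instead $H/\eta^2\ge8000dL^2/\rho^*$, then (5) and (10) give

$$(2\gamma LA(D))^2\le\frac{8000\,dL^2\eta^2}{\rho^*H}\le1.$$

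In this case (4) gives $\gamma|f_j|\le1$ whenever $y_j\ge\kappa$, and (6) bounds the remaining terms by $Q_\nu^\kappa(D)\le Q_\nu(D)$.

In either case,

$$\mathrm{KL}(y(x)\|y'(x))\le\tfrac12e^5\gamma^2\big(q(x)+Q_\nu(D)\big).$$

By the chain rule and (10), the divergence between the two transcripts is at most $25e^5\eta^2T/H$.

Consider the event that the learner stops within $T$ queries with an answer within $\eta$ of $V$. It has probability at least $1-\delta$ under $V$, and at most $\delta$ under $V'$. By data processing, the divergence is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge\frac13\log\frac1\delta$. The theorem follows. ∎

## Appendix E. Proof of Theorem 4

Call the first $\lfloor n/2\rfloor$ columns *special*, and fill all other columns with ones. Each special column will have one fixed entry. Let $P$ be the set of the remaining positions in special columns, so that $|P|=(m-1)\lfloor n/2\rfloor\ge mn/6$. Put $\zeta=96\eta\le1/4$. For $\omega\in\{0,1\}^P$, let $V^\omega$ have entry $\zeta\omega_p$ at position $p\in P$.

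**Reduction to testing.** In each row, at least half the entries of $V^\omega-V^{\omega'}$ vanish. So zero is an optimal shift, and

$$\Phi(V^\omega,V^{\omega'})=\frac{\zeta\,\|\omega-\omega'\|_1}{mn}.$$

Run the learner for $T$ queries and decode its answer to a nearest $V^{\hat\omega}$. If it has not stopped, choose $\hat\omega$ arbitrarily. On success, $\|\hat\omega-\omega\|_1\le2\eta mn/\zeta\le|P|/8$. Hence $\mathbb E\|\hat\omega-\omega\|_1\le3|P|/8$.

Let $\mathbb P_\omega$ be the law of the transcript, and let $\omega^p$ be $\omega$ with bit $p$ flipped. For uniform $\omega$,

$$\Pr[\hat\omega_p\ne\omega_p]\ge\tfrac12\big(1-\mathbb E_\omega\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega^p})\big).$$

So the total variation, averaged over $\omega$ and $p$, is at least $1/4$. By the inequalities of Pinsker and Jensen, the average divergence is at least $1/8$.

**The information in one query.** Flipping $p=(i,j)$ changes the logit of $j$ at $x$ by $u=\pm\lambda\zeta x_i$. The resulting divergence is

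$$\log\big(1+y_j(e^u-1)\big)-y_ju\le\tfrac12u^2\,y_j\max\{1,e^u\}.$$

Let $V^+$ be the game with all bits equal to one. At least $n/2$ actions always earn $1$, so $y_j\max\{1,e^u\}\le\frac2n e^{-\lambda(1-x^\top V^+_j)}$. The chain rule now gives

$$\frac{|P|}8\le T\zeta^2\max_xS(x),\qquad S(x)=\frac{\lambda^2}n\sum_{(i,j)\in P}x_i^2\,e^{-\lambda(1-x^\top V_j^+)}.\tag{11}$$

**Part (a).** Fix the first entry of each special column at $1-b$, where $b=\lambda^{-1}\log\frac1{nr}\in[0,\frac12]$. At $e_1$ every action has probability at least $e^{-\lambda b}/n=r$, so all $V^\omega$ lie in $\mathcal G$.

With $z=1-x_1$, we have $1-x^\top V_j^+=b+(1-\zeta-b)z\ge b+z/4$ and $\sum_{i\ge2}x_i^2\le z^2$. Thus

$$S(x)\le\tfrac12\,nr\,(\lambda z)^2e^{-\lambda z/4}\le5nr.$$

By (11), $T\ge cm/(r\eta^2)$.

**Part (b).** Fix entry $(j,j)$ of special column $j$ at $1$. Every action is then a best response to a pure strategy.

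With $z_j=1-x_j$, we have $1-x^\top V_j^+\ge3z_j/4$, and at most one $z_j$ is below $1/2$. Since $n\le e^{\lambda/4}$,

$$S(x)\le\frac1n\sum_{j\le n/2}(\lambda z_j)^2e^{-3\lambda z_j/4}\le\frac1n\big(1+n\lambda^2e^{-3\lambda/8}\big)\le\frac Cn.$$

By (11), $T\ge cmn^2/\eta^2$. ∎
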